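# Random Reordering in the Gauss-Seidel Procedure: A Separation Between Ergodic Control Problems and Markov Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study undiscounted value iteration on N states, with the average cost normalized to zero, when each Gauss-Seidel sweep uses a new uniformly random ordering. If the Jacobi procedure for a control problem halves the span of the error in M steps, then the reordered procedure halves its expectation in a number of sweeps polynomial in N and M. For games this fails. There are perfect-information games satisfying White's condition, with M ≤ N², for which a suitable initial error, with high probability, does not decrease at all during exp(cN^{1/24}) sweeps. If White's condition is dropped and exponentially many controls are allowed, then every deterministic sequence of orderings stalls for exp(cN) sweeps on some game with M = 2.**

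Key words. Markov games, ergodic cost, Gauss-Seidel procedure, random reshuffling, rate of convergence

## I. Introduction

Take a zero-sum Markov game with $N\ge2$ states. In state $i$, player 1 minimizes over $u_i$ and player 2 maximizes over $v_i$. The control sets are compact, and the transition probabilities $p_{ij}$ and costs $k_i$ are continuous. Define
$$T_i(x)=\sup_{v_i}\inf_{u_i}\Big[\sum_jp_{ij}(u_i,v_i)x_j+k_i(u_i,v_i)\Big],\tag{1.1}$$
and assume the Isaacs condition, that the sup and inf can be interchanged. A *control problem* is a game in which one of the players never has a choice.

Write $\mathbf e$ for the vector of ones, $\mathbf 1_j$ for the $j$th unit vector, and $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$. The letters $c,C$ denote positive absolute constants. The map $T$ is monotone and commutes with adding multiples of $\mathbf e$. The ergodic value $\bar\gamma$ is determined by
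$$\bar W+\bar\gamma\mathbf e=T(\bar W).\tag{1.2}$$

White's condition [11] asks for a state $j_0$, an integer $m$ and $\epsilon>0$ such that the $m$-step transition probabilities satisfy
$$p^{(m)}_{ij_0}\ge\epsilon\quad\text{for all }i\text{ and all sequences of feedback controls.}\tag{1.3}$$
It makes $T^m$ a contraction in span with factor $1-\epsilon$; see [5, Section III]. Hence (1.2) is solvable, and with $M=m\lceil1/\epsilon\rceil$ the Jacobi procedure satisfies
$$\operatorname{sp}(T^Mx-\bar W)\le\tfrac12\operatorname{sp}(x-\bar W)\quad\text{for all }x.\tag{1.4}$$

A Gauss-Seidel *sweep* visits each state once, in some ordering, and replaces $x_i$ by $T_i(x)$ in place. Let $W^n$ be the vector after $n$ sweeps. Subtracting a multiple of $\mathbf e$ after each sweep, as in [5], does not affect spans.

Kushner [5] points out that (1.3) does not ensure convergence of this procedure, and imposes a second condition, his (3.10), on the transition matrices of the sweeps. He also remarks that orderings are often changed between sweeps to improve mixing, and that the choice of ordering is the same issue for games as for control. This suggests a question. *Does changing the ordering recover the Jacobi rate up to a polynomial, and does the answer depend on the number of players?*

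We mainly treat the *reshuffled procedure*, in which the orderings are independent and uniform. Section II shows that the answer is yes for control problems. Section III shows that for games under (1.3) the procedure converges, but can need $\exp(cN^{1/24})$ sweeps although $M\le N^2$. Section IV treats deterministic sequences of orderings under (1.4) alone.

**Normalization.** Unless stated otherwise, $\bar\gamma$ has been subtracted from the costs, so that $\bar\gamma=0$. Some such step is necessary. With $N=2$, $p_{ij}=1/2$ and $k_i=1$, the value is 1 and $\bar W$ is constant. Yet in the ordering $(1,2)$ the gain per sweep tends to $4/3$, and $W_1^n-W_2^n\to-2/3$. In particular, the limit in [5, Theorem 3.2] need not be $\bar\gamma$. For control problems, the end of Section II removes the need to know $\bar\gamma$.

In the proofs we also replace $k_i$ by $k_i+\sum_jp_{ij}\bar W_j-\bar W_i$. Then $\bar W=0$ and $T(0)=0$, and no update can raise the largest entry or lower the smallest.

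**Earlier work.** Oswald and Zhou [8] bound the rate of reshuffled Gauss-Seidel for positive semidefinite linear systems, using an energy norm that is not available here. Convergence for ergodic costs can also be secured by altering the iteration. Bertsekas [3] does this for control problems through an associated shortest path problem, and Akian et al. [1] damp the Jacobi procedure for games.

The closest work on update orders concerns monotone Boolean maps. Aracena et al. [2] construct one sequence of $O(N^3)$ updates that takes every such map to a fixed point from every start. Section IV shows that a sequence of complete sweeps with this property must have exponential length. Its use of incomparable vectors to prescribe a long trajectory follows [7].

The example of Section III corrects errors by redundancy, as in von Neumann [10]. Stable subharmonic oscillations in periodically forced monotone systems were found by Takáč [9]. In our example the only forcing is the rule that each state is updated once per sweep.

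## II. The Control Problem

We first need a lemma on uncontrolled chains. It uses the probabilistic interpretation of a sweep [6, Chapter 6] and a martingale argument of the kind used for coalescing random walks.

**Lemma 2.1.** *Let $P$ be a transition matrix and $j$ a state. Suppose that, from every initial state, the first time $\beta\ge1$ at which the chain is at $j$ has mean at most $H$. Let $Y^n$ be the reshuffled iterates for $T(x)=Px$, with $Y^0=\mathbf 1_j$. Then, for a suitable $C$ and $L=\lceil CNH^2\rceil^3$,*
$$E\min_iY_i^L\ge1/(4H).$$

**Proof.** Let $\xi_0=i,\xi_1,\dots$ be a path of the chain, independent of the orderings $\sigma_1,\sigma_2,\dots$. Let $R_\sigma(a)$ be the least $r\ge1$ such that $\xi_{a+r}$ does not strictly precede $\xi_{a+r-1}$ in $\sigma$. Then $R_\sigma\le N$, and $a+R_\sigma(a)$ is nondecreasing in $a$. Successive substitution shows that a sweep sends $y$ to $Q_\sigma y$, where
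$$(Q_\sigma y)_i=E_i\,y(\xi_{R_\sigma(0)}).$$

Move two markers along the path, from $\alpha_0=0$ and $\beta_0=\beta$, by applying $a\mapsto a+R_{\sigma_s}(a)$ at step $s$. By the strong Markov property, entries $i$ and $j$ of $Q_{\sigma_1}\cdots Q_{\sigma_s}\mathbf 1_j$ are the probabilities, given the orderings, that $\xi_{\alpha_s}=j$ and that $\xi_{\beta_s}=j$. This vector has the law of $Y^s$. Call $s$ *split* if $\xi_{\alpha_s}\ne\xi_{\beta_s}$. Then
$$E|Y_i^s-Y_j^s|\le\Pr(s\text{ is split}).\tag{2.1}$$

Now condition on the path. The probability $\Pr(R(a)>r)$ is $1/(r+1)!$ if $\xi_a,\dots,\xi_{a+r}$ are distinct, and is zero otherwise. Since $\sum_{r\ge1}1/(r+1)!<3/4$, the contraction principle gives a solution of
$$\Delta_a=1-\sum_{r\ge1}\Pr(R(a)>r)\Delta_{a+r},\qquad\tfrac14\le\Delta_a\le1.$$
For $h(a)=\Delta_0+\dots+\Delta_{a-1}$ we get $Eh(a+R(a))=h(a)+1$. Thus $G_s=h(\beta_s)-h(\alpha_s)$ is a nonnegative martingale. Its increments are bounded by $N$, and $G_0\le\beta$ and $\beta_s-\alpha_s\le4G_s$.

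Call a split time *active* if, for at least one marker, the next state on the path differs from its present state. Let that marker be at $a$ and the other at $a'$. The event $R(a)=1$ has probability $1/2$. The event $\{R(a)\ge2,\ R(a')=1\}$ has probability at least $1/24$, because it depends on the relative order of at most four states and occurs when $\xi_{a'}$ is first and $\xi_a$ is last.

The gain in $h$ of the marker at $a'$, less that of the marker at $a$, is at least $\Delta_{a'}-\Delta_a$ on the first event. It is at most $\Delta_{a'}-\Delta_a-1/4$ on the second. So at an active time the next increment of $G$ has conditional variance at least $c_0=1/1536$.

Fix an integer $\lambda\ge N$, and let $\nu$ be the first $s$ with $G_s>\lambda$. Then $\Pr(\nu<\infty)\le\beta/\lambda$. If $\nu>0$, the stopped martingale lies in $[0,2\lambda]$ and has second moment at most $2\lambda\beta$. Hence the mean number of active times before $\nu$ is at most $2\lambda\beta/c_0$.

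At a split time that is not active, both markers advance one place, and neither their states nor $G$ change. At any split time the path is not constant between the markers. So each split $s<\nu$ is followed by an active time in $[s,s+4\lambda)$ that still precedes $\nu$. Averaging over the path, (2.1) gives, for $L=\lambda^3$,
$$\frac1L\sum_{s=1}^LE|Y_i^s-Y_j^s|\le\frac H\lambda+\frac{8\lambda^2H}{c_0L}=\frac{C_1H}{\lambda},\tag{2.2}$$
where $C_1=1+8/c_0$.

Next, $\Pr(R(a)>r)\le\frac12\Pr(R(a)\ge r)$ for $r\ge1$. Therefore the marker $\alpha$ lands on any given place with probability at least $1/2$. Start the path at $j$. Since $\alpha_s\ge s$, Wald's identity yields
$$\sum_{s=1}^LEY_j^s\ge\tfrac12E_j\#\{1\le a\le L:\xi_a=j\}\ge\tfrac12(L/H-1).$$
Take $\lambda=\lceil8C_1NH^2\rceil$. By (2.2), the average of $E\min_iY^s_i$ over $1\le s\le L$ is at least
$$\frac1{2H}-\frac1{2L}-\frac{C_1NH}\lambda\ge\frac1{4H}.$$
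The minimum is nondecreasing in $s$, which proves the lemma. ■

**Theorem 2.1.** *Consider a control problem for which (1.2) holds with $\bar\gamma=0$, and assume (1.4). There is an integer $n_0\le CN^{14}(M\log N)^9$ such that the reshuffled procedure satisfies, for every $W^0$,*
$$E\operatorname{sp}(W^n-\bar W)\le2^{-\lfloor n/n_0\rfloor}\operatorname{sp}(W^0-\bar W).$$

**Proof.** Replacing $T(x)$ by $-T(-x)$ if needed, suppose that the player maximizes. Then every entry of every power of $T$ is convex, and $T(0)=0$ gives $k_i\le0$. Rescaling the costs preserves (1.4), so we can take $\min_iW^0_i=0$ and $\max_iW^0_i=1$.

Put $\mu=M\lceil\log_2(4N)\rceil$ and $H=4N\mu$. Take $L$ from Lemma 2.1, and set
$$\theta=1/(32N^2HL),\qquad\tau=2N\mu/\theta=16N^2H^2L.$$
Call a state $j$ *good* if $T^\mu(N\theta\mathbf 1_j)\ge(\theta/2)\mathbf e$.

*Step 1. If $W^s_j\le1/2$ for all good $j$ and all $s\le\tau$, then $\max_iW_i^\tau\le3/4$.*

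Let $z_i^s=1/2$ at good states. At the other states let $z^0_i=1$ and $z^{s+1}_i=T_i(z^s)$. The vectors $z^s$ decrease and stay above $\mathbf e/2$. Induction on the updates gives $W^s\le z^s$ for $s\le\tau$.

The sum of the entries of $z^s$ falls by at most $N/2$ in all. So for some $s<\tau$,
$$T(z^s)\ge z^{s+1}\ge z^s-\kappa\mathbf e,\qquad\kappa=N/(2\tau)=\theta/(4\mu).$$
Suppose that $\zeta=\max_iz^s_i>3/4$, and let $y=(z^s-(\zeta-\theta)\mathbf e)^+$. This vector vanishes at good states, has largest entry $\theta$, and satisfies $T(y)\ge y-\kappa\mathbf e$. Thus some entry of $T^\mu y$ is at least $3\theta/4$.

Since $y$ is the average of the vectors $Ny_j\mathbf 1_j$, convexity and monotonicity give a $j$ with $y_j>0$ for which some entry of $T^\mu(N\theta\mathbf 1_j)$ is at least $3\theta/4$. By (1.4), the span of this vector is at most $\theta/4$. So $j$ is good, a contradiction.

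*Step 2. If $j$ is good, some feedback control satisfies the hypothesis of Lemma 2.1 and has $|k_i|\le2N\theta$ for all $i$.*

Use an optimal control for the $\mu$-step problem with terminal reward $N\theta\mathbf 1_j$. Let $\pi_i$ be its probability of ending at $j$ from $i$. Because $j$ is good, $\pi_i\ge1/(2N)$, and the mean total of $|k|$ is at most $N\theta\pi_i$. Repeat such blocks until one ends at $j$. The mean time used is at most $2N\mu$, and the mean total of $|k|$ is at most $N\theta$.

Thus, for the running cost $f_i=1+2\mu|k_i|/\theta$, the state $j$ can be reached at a positive time at mean cost at most $H$. The iterates from zero of
$$V_i\mapsto\min_{v_i}\Big[f_i(v_i)+\sum_{l\ne j}p_{il}(v_i)V_l\Big]$$
therefore increase to a fixed point $V\le H\mathbf e$. A feedback control attaining the minima at $V$ has total cost at most $H$ from every state. Both claims follow.

*Step 3.* If the hypothesis of Step 1 fails, let $\nu\le\tau$ be the first time at which $W_j^\nu>1/2$ for a good $j$. Let $P$ be the transition matrix of the control in Step 2. Then $W^\nu\ge\frac12\mathbf 1_j$ and $T(x)\ge Px-2N\theta\mathbf e$. Comparing the next $NL$ updates gives
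$$W^{\nu+L}\ge\tfrac12Y^L-2N^2L\theta\,\mathbf e,$$
where $Y$ uses the orderings after time $\nu$. By Lemma 2.1, $\min_iW_i^{\nu+L}$ has conditional mean at least $1/(16H)$.

Together with Step 1, this gives $E\operatorname{sp}(W^{\tau+L})\le1-1/(16H)$. Apply this estimate repeatedly, rescaling each time, and take $n_0=16H(\tau+L)$. ■

**An unknown value.** For general $\bar\gamma$ one can carry a scalar estimate $\gamma$, as in [3]. Run $n=8Nn_0$ reshuffled sweeps with costs $k_i-\gamma$. Then add to $\gamma$ the resulting increase of $W_1$, divided by $Nn$, and repeat.

Let $\delta=\bar\gamma-\gamma$ and $s=\operatorname{sp}(W-\bar W)$, with primes for the values after one round. If $\delta\ge0$, a sweep raises the smallest entry of $W-\bar W$ by at least $\delta$ and the largest by at most $N\delta$. Also, over $n_0$ sweeps, the run exceeds the run with $\delta=0$ by between $0$ and $Nn_0\delta$ in each entry. The case $\delta<0$ is symmetric. Hence
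$$|\delta'|\le(1-1/N)|\delta|+s/(Nn),\qquad Es'\le2^{-8N}s+2Nn_0|\delta|.$$
So each round multiplies the mean of $|\delta|+2s/(Nn)$ by at most $1-1/(2N)$.

## III. The Game Problem

Convergence itself carries over to games, with no condition on the matrices of the sweeps.

**Theorem 3.1.** *Assume (1.3) and $\bar\gamma=0$. There is an $\eta>0$, depending on the game, such that the reshuffled procedure satisfies*
$$E\operatorname{sp}(W^n-\bar W)\le(1-\eta/N!)^n\operatorname{sp}(W^0-\bar W).$$

**Proof.** List the states, starting with $j_0$, so that each later state moves to an earlier one with positive probability under every pair of controls. If the list could not be continued, some controls would keep the chain among the unlisted states forever, contrary to (1.3). By compactness these probabilities are at least some $\delta\in(0,1]$.

Sweep $x\in[0,1]^N$ in this ordering, and let $z$ be the new value at $j_0$. Since $T(0)=0$, the number $T_i(x)$ lies between the extremes of $\sum_jp_{ij}x_j$ over the controls. By induction, the $r$th new value lies in $[\delta^{r-1}z,\ 1-\delta^{r-1}(1-z)]$. So this ordering contracts the span by the factor $1-\delta^{N-1}$. It has probability $1/N!$, and no ordering increases the span. ■

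The polynomial bound does not carry over.

**Theorem 3.2.** *For every sufficiently large $N$ there is an $N$-state game with the following properties.*

*(i) All costs are zero, so $\bar\gamma=0$ and $\bar W=0$. In each state only one player has a choice, among at most $N$ controls. All transition probabilities are $0$, $1/2$ or $1$.*

*(ii) Condition (1.3) holds with $m\le N$ and $\epsilon=1/N$. Hence (1.4) holds with $M\le N^2$.*

*(iii) For some $W^0\in[0,1]^N$, with probability at least $1-\exp(-cN^{1/24})$, the reshuffled procedure has $\operatorname{sp}(W^n)=1$ for all $0\le n\le\exp(cN^{1/24})$.*

The idea is to build delay lines whose delay, counted in sweeps, is almost deterministic. A square wave then circulates through them. The state $j_0$ makes the chain aperiodic but occasionally damages a pulse. The damage is repaired by a vote among earlier periods of the wave.

**The game.** For a large integer $g$ put
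$$d=g^3,\quad b=4g^5,\quad w=2d+2,\quad J=2wg^2,\quad A=g^{-2},\quad a=A/40.$$

A *layer* is a set of $b$ states with a common function $T_i$, called its *input*. A *max section* of depth $r$ is a sequence of $r$ layers in which the input of each layer after the first is the maximum of $x$ over the preceding layer. Its *output* is the maximum over its last layer. A *min section* is defined in the same way. An *$r$-relay* is a max section of depth $r$ whose output is the input of a min section of depth $r$. Only $r=d$ and $r=2d$ are used.

The game has four parts.

1. There are $g^2$ *branches*. Branch $h$ consists of $4wh$ $d$-relays and $J-2wh$ $2d$-relays in series. Every branch has $4dJ$ layers.
2. The branches form $g$ groups of $g$. The minimum of the outputs of each group feeds its own max section of depth $d$.
3. The maximum of these $g$ outputs feeds a min section of depth $d$, followed by three $d$-relays. Let $\Lambda$ be the last layer and $S(x)=\min_{l\in\Lambda}x_l$.
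4. There is a state $j_0$ with $T_{j_0}=S$. Every branch has the input $I=(S+x_{j_0})/2$.

Each $T_i$ is a maximum of entries, a minimum of entries, or $\min_{l\in\Lambda}(x_l+x_{j_0})/2$. So $T$ comes from a game as in (i).

There are $O(g^{15})$ states so far. Put $\ell=4dJ+8d$, which is of order $g^8$, and $m=2\ell^3$. Given $N$, take the largest $g$ with $m\le N$, and add states with $T_i=S$ until there are $N$. Then $g$ is of order $N^{1/24}$.

**The timing of the updates.** Realize sweep $n+1$ by updating the states at independent uniform times in $(n,n+1)$. A section is *crossed* in a time interval if its successive layers have updates at increasing times in that interval. An integer $n$ is *regular* if the following hold.

(R1) Every layer has a state that is updated in $(n,n+a)$ and not again before $n+2-a$.

(R2) Every section is crossed in $(n-A,n)$ and in $(n,n+A)$.

(R3) No section is crossed in $(n-a,n+a)$.

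For one layer, (R1) fails with probability $(1-a^2)^b\le e^{-g/400}$.

For (R2), take in each layer the first update after the one chosen in the preceding layer. Measured modulo 1 within the sweep, the waiting times are independent and exceed $t$ with probability at most $e^{-bt}$. Their sum is at least $A$ with probability at most $2^re^{-bA/2}\le(2/e)^{2d}$.

For (R3), the mean number of crossing sequences in one section is $(2ab)^r/r!\le(e/5)^d$. Consequently
$$\Pr(n\text{ is not regular})\le4Ne^{-g/400}.\tag{3.1}$$

Say that a max section *prefers* the value 1 and *resists* the value 0. A min section prefers 0 and resists 1.

**Lemma 3.1.** *Suppose that all entries lie in $[0,1]$ and that all integers in the time range concerned are regular. Take a section of depth $r$ and integers $n,n'$.*

*(a) Let $t\in\{n-A,n\}$ with $t+A\le n'$. If the input has the preferred value on $[t,n'+a]$, then the output has it on $[t+A,\ n'+r+1-a]$.*

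*(b) Let $n+r<n'$. If the input has the resisted value on $[n,n'-a]$, then the output has it on $[n+r,\ n'+a]$.*

**Proof.** By symmetry, take a max section.

(a) Let $t_1<\dots<t_r$ be a crossing in $(t,t+A)$, and put $t_0=t$. We show by induction that the maximum over layer $l$ is 1 on $[t_l,n'+l+1-a]$. The input of that layer is 1 on $[t_{l-1},n'+l-1+a]$. So the state updated at $t_l$ equals 1 from then until the end of this interval. The state given by (R1) for the integer $n'+l-1$ receives a 1 before that end and keeps it until $n'+l+1-a$.

(b) Every state is updated in every sweep. By induction, layer $l$ vanishes on $[n+l,n'-a]$. Thus the whole section vanishes at time $n'-a$. A positive entry in the last layer by time $n'+a$ could be traced back, layer by layer, to a crossing forbidden by (R3). ■

A function of time has a *1-pulse at $n$* if it equals 1 on $[n+1-A,\ n+w+a]$. It has a *0-pulse at $n$* if it equals 0 on $[n+1,\ n+w-a]$. A pulse is *sharp* if its value already holds from time $n+A$ on.

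Feed a 1-pulse at $n$ into an $r$-relay. By (a), the output of the max section is 1 on $[n+1,\ n+w+r+1-a]$. By (b), the output of the relay is 1 on $[n+r+1,\ n+w+r+1+a]$.

Now feed in a 0-pulse at $n$. Since $r+1<w$, (b) shows that the output of the max section is 0 on $[n+r+1,\ n+w+a]$. By (a), the output of the relay is 0 on $[n+r+1+A,\ n+w+r+1-a]$.

So, whatever the input does at other times,
$$\text{an }r\text{-relay turns a pulse at }n\text{ into a sharp pulse of the same type at }n+r+1.\tag{3.2}$$

**Proof of Theorem 3.2.** Part (i) has been checked.

For (ii), note that the chain runs through the layers against the direction of the inputs. From any state it visits $\Lambda$ at some time $t_0\le\ell+1$. Exactly $\ell$ steps after a visit to $\Lambda$, it is in $\Lambda$ or at $j_0$, each with probability $1/2$, whatever the controls. So the return times to $\Lambda$ are independent and uniform on $\{\ell,\ell+1\}$.

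Put $m'=m-\ell-t_0$ and $\nu=\lfloor m'/(\ell+\frac12)\rfloor$, so that $\ell^2\le\nu\le2\ell^2$. The chain is in $\Lambda$ at time $m-\ell$ if exactly $m'-\nu\ell$ of the first $\nu$ returns are long. This number is within $\ell+1$ of $\nu/2$. By the de Moivre–Laplace local limit theorem, the event has probability at least $c/\ell$. Hence $p_{ij_0}^{(m)}\ge c/(2\ell)\ge1/N$ for large $N$.

For (iii), by (3.2) branch $h$ delays a pulse by $J(2d+1)+2wh$. Parts 2 and 3 of the game will add $4(d+1)=2w$. The totals
$$D_h=J(2d+1)+2w(h+1),\qquad1\le h\le g^2,$$
are distinct multiples of $2w$. Let $D$ be the largest. At a multiple $n$ of $w$, the *correct* pulse is the 1-pulse if $n/w$ is even and the 0-pulse otherwise.

Assume regularity, and suppose that $I$ has the correct pulse at $n-D_h$ for all but at most $g-1$ values of $h$. The corresponding branches deliver that pulse at $n-2w$. Some group consists entirely of such branches, and every group contains one. Hence a 1-pulse reaches at least one of the $g$ max sections of part 2, while a 0-pulse reaches all of them. In either case the maximum of their outputs obeys the statement made above for a single max section. It follows that $S$ has a sharp correct pulse at $n$.

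Call $n$ *lost* if the update of $j_0$ in $(n,n+1)$ falls outside $(n+A,n+1-A)$. If $S$ has a sharp pulse at $n$ and $n$ is not lost, then $x_{j_0}$ has that pulse, and so does $I$. Integers are lost independently, with probability $2A$. For each $n$, the probability that at least $g$ of the integers $n-D_h$ are lost is at most
$$\binom{g^2}{g}(2A)^g\le2^g/g!.\tag{3.3}$$

To produce $W^0$, start the updates at time $-D$ from the zero vector. Until time 0, replace $I$ by a fixed $\{0,1\}$-valued function with correct pulses at $-D,-D+w,\dots,-w$. This is possible because the required intervals are disjoint and the last ends at $-a$. From time 0 on, run the true procedure.

Let $n^*=\lceil e^{g/800}\rceil$. By (3.1) and (3.3), for large $g$ the following holds with probability at least $1-e^{-g/1000}$. Every integer in $[-D,n^*+4w]$ is regular, and for each $0\le n\le n^*+2w$ fewer than $g$ of the integers $n-D_h$ are lost.

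On this event, induction shows that $S$ has the correct pulse at every multiple of $w$ in $[0,n^*+2w]$. Thus the values 0 and 1 both occur among the entries after time $n^*$. After time 0 the largest entry cannot rise and the smallest cannot fall. So $\operatorname{sp}(W^n)=1$ for $0\le n\le n^*$.

Finally, $W^0$ is independent of the later orderings. Hence some fixed value of $W^0$ achieves the same probability. ■

**Discussion.** In a control problem, a large value at a good state can be spread by committing to one feedback control, and Lemma 2.1 applies to the resulting chain. In a game the opponent can interfere. In a relay, each player lengthens the pulses of the value that he prefers. The sweep boundaries round the two effects to whole numbers of sweeps, so they cancel exactly and the timing noise does not accumulate.

## IV. Deterministic Sequences of Orderings

No deterministic rule gives games the guarantee of Theorem 2.1 either. The games in this section may have exponentially many controls, and (1.3) is not claimed for them.

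**Theorem 4.1.** *Let $N$ be sufficiently large, and fix any sequence of orderings. There is a game with zero costs and deterministic transitions, satisfying the Isaacs condition, such that $T^2x$ is a constant vector for every $x$. Yet for some $W^0\in\{0,1\}^N$, these orderings give $\operatorname{sp}(W^n)=1$ for all $n\le e^{cN}$.*

**Proof.** Put $K=\lfloor N/20\rfloor$, and number the updates of the first $\lceil e^{cN}\rceil$ sweeps by $t=1,2,\dots$. Call an update *fresh* if it is in the first sweep, or if at least $K$ fresh updates lie strictly between it and the previous update of the same state. Any $K$ successive fresh updates concern distinct states.

If the last $K$ updates of a sweep are fresh, only their states can fail to be fresh in the next sweep. The first $2K$ updates of that sweep then include $K$ fresh ones, so all its later updates are fresh. By induction, every sweep has at most $K$ updates that are not fresh. In particular, any $3K$ successive updates include $K$ fresh ones.

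Choose $x(0)$ uniformly in $\{0,1\}^N$. Obtain $x(t)$ from $x(t-1)$ by redrawing the updated entry if update $t$ is fresh, and leaving it alone otherwise. Two vectors separated by $K$ fresh updates are comparable in the componentwise order with probability at most $2(3/4)^K$. Each $x(t)$ is uniform. For small $c$, we can therefore fix a trajectory in which all such pairs are incomparable and every $x(t)$ has between $N/3$ and $2N/3$ ones.

For $x\in\{0,1\}^N$, put $\phi_i(x)=1$ if $x\ge x(t-1)$ for some update $t$ of state $i$ with $x_i(t)=1$. Otherwise put $\phi_i(x)=0$. Two updates of $i$ with different results have at least $K$ fresh updates between them. Hence $\phi_i(x(t-1))=x_i(t)$ at every update $t$ of $i$. Also, $x(t)$ is comparable with $x(t')$ only if $|t-t'|<3K$. So $\phi(x(t))$ has fewer than $6K<N/3$ ones.

Define $F(x)=\mathbf e$ if $\phi(x)$ has at least $N/3$ ones, and $F(x)=\phi(x)$ otherwise. This map is monotone, and its sweeps reproduce the trajectory. It sends every vector with fewer than $N/3$ ones to 0. It fixes $\mathbf e$, because $\phi(\mathbf e)\ge x(N)$. Thus $F^2(x)\in\{0,\mathbf e\}$ for all $x$.

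We realize $F$ as a game by the blocking construction of [4]. In state $i$, player 2 picks a set $V$ with $F_i(\mathbf 1_V)=1$, and player 1 picks a set $U$ with $F_i(\mathbf e-\mathbf 1_U)=0$. These sets meet, by monotonicity. The next state is the least element of $U\cap V$.

For real $x$, let $z$ be the largest entry with $F_i(\mathbf 1_{\{x\ge z\}})=1$. The sets $V=\{x\ge z\}$ and $U=\{x\le z\}$ form a saddle point with value $z$. So the Isaacs condition holds, and $T$ acts on every upper level set as $F$ does. Therefore $T$ agrees with $F$ on $\{0,1\}^N$, and $T^2x$ is constant. ■

## V. Conclusions

For ergodic costs with the value subtracted, random reordering makes the Gauss-Seidel procedure converge under White's condition alone. For control problems its halving time is polynomial in the number of states and the Jacobi halving time. For games no such bound exists, even with perfect information. The exponents in Theorems 2.1 and 3.2 have not been optimized. We do not know whether some other random rule for ordering complete sweeps gives a polynomial bound for all games.
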